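# A Short Convergence Proof for Decentralized Cubic Newton Methods with Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agafonov et al. (2026) showed that Cubic Newton and its accelerated version keep their iteration complexity when exact averaging over a network is replaced by a consensus procedure. We give a short, self-contained proof of their three convergence theorems, for the same algorithms, parameters and consensus tolerances. The main observation concerns the accelerated method: its cubic model minus the objective is a convex function. The tangent inequality for this difference, applied at one test point, contracts a potential function. This replaces the two-sided estimating-sequence bounds, the gradient-norm progress estimate with its case analysis, Fenchel conjugates, and uniform convexity of the cubic term. For the basic method, following the worst node instead of the average iterate removes the disagreement terms from the recursion. The proof also shows that the tolerances need only the average strong convexity constant, and that the cubic term of the estimating function can be dropped.

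## I. Introduction

A network of $m$ nodes has to solve
$$
\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
$$
where $f_i$ is known only to node $i$ and messages travel along the edges of a time-varying graph. Agafonov et al. [1] proposed two cubically regularized Newton methods for this problem. Their Theorems 1 and 2 treat the basic method for convex and strongly convex objectives. Their main and hardest result, Theorem 3, gives the accelerated iteration complexity $O(\max\{1,(\bar L_2\bar R/\bar\mu)^{1/3}\}\log\frac1\varepsilon)$, in the notation introduced below. We reprove all three.

**Cubic Newton and its acceleration.** The global rates of Cubic Newton are due to Nesterov and Polyak [2], and its acceleration to Nesterov [3]. Inexact derivatives were treated in [4, 5]. The accelerated analyses in [1, 3, 4, 5] share one plan. For a step from $v$ to $x^+$, they bound $\langle\nabla f(x^+),v-x^+\rangle$ below by a power of $\|\nabla f(x^+)\|$, and then cancel this power against the conjugate of a prox-function. Errors in the derivatives split both steps into cases.

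**Quadratic potentials.** Recent second-order methods of Doikov [6] and Agafonov et al. [7] are analyzed with quadratic potentials. The proof in [6] is very short and, like ours, absorbs a cubic error into a quadratic term by a distance bound. These works concern different, single-node algorithms, and their theorems do not cover the methods of [1]. The test point that we use is the "similar triangles" point, which appears there and is classical in first-order acceleration [8].

**The model error.** The difference between a model and the objective is a standard object in majorization-minimization [9, 10]. It is also known that the Hessian of a sufficiently regularized Taylor model dominates that of the objective. This is how convexity of the *model* is proved in [11] and [5, Theorem 1]. We use the same inequality as convexity of the *difference*.

**Consensus.** Treating a consensus subroutine as an inexact oracle is a familiar approach; see [12]. We keep two ideas from [1]: disagreement between nodes is bounded through strong convexity of the subproblem, and one error term is centered using the fact that consensus preserves averages.

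**Our contribution.** The algorithms and rates belong to [1]. What we contribute is the proof, which uses no lemma from that paper or from the other references. We know of no earlier proof of these theorems besides the one in [1].

| | Proof in [1] | This paper |
|---|---|---|
| Auxiliary results for Theorem 3 | ten lemmas and an intermediate theorem | two lemmas |
| Accelerated step | gradient-norm bounds in three regimes | one tangent inequality |
| Estimating functions | upper and lower bounds, uniform convexity, conjugates | one potential, strong convexity only |
| Basic method | average iterate, with extra disagreement terms | worst node, single-node recursion |

*Table 1. Ingredients of the two proofs.*

The argument also gives slightly stronger statements.

- In Theorem 3, $\min_i\mu_i$ is replaced by the average $\bar\mu$, so some local functions may be merely convex.
- The cubic coefficient of the estimating function may be zero, which makes that function an isotropic quadratic.
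- Theorems 1 and 2 need fewer conditions on the consensus accuracy, and Theorem 1 no longer distinguishes small from large $\varepsilon$.

**Organization.** Section II fixes the setting. Section III states the one-step lemma and the results for the basic method. Section IV treats the accelerated method and the communication cost, and Section V concludes. The Appendix contains the complete proofs. Theorem 3 needs only its parts A and C.

## II. Problem setup and notation

Norms are Euclidean for vectors and spectral for matrices. For a family $z_1,\dots,z_m$, the symbol $\bar z$ denotes its average. We fix a minimizer $x^*$ and write $f^*=f(x^*)$. The first assumption is in force throughout.

**Assumption 1.** Each $f_i$ is convex and twice differentiable, with $L_{1,i}$-Lipschitz gradient and $L_{2,i}$-Lipschitz Hessian. The averages $\bar L_1,\bar L_2$ are positive.

Thus $\bar L_1$ and $\bar L_2$ are Lipschitz constants for $\nabla f$ and $\nabla^2f$, and Taylor's formula gives
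$$
\left|f(v+s)-f(v)-\langle\nabla f(v),s\rangle-\tfrac12\langle\nabla^2f(v)s,s\rangle\right|\le\tfrac{\bar L_2}6\|s\|^3. \tag{1}
$$

**Assumption 2.** Each $f_i$ is $\mu_i$-strongly convex, where $\mu_i\ge0$ and $\bar\mu>0$.

Under Assumption 2, $f$ is $\bar\mu$-strongly convex and $\bar\mu\le\bar L_1$.

**Consensus routine.** A communication round multiplies the local data by a doubly stochastic matrix with nonnegative entries. After any number of rounds, each output $\hat z_i$ is therefore a convex combination of the inputs $z_j$, and the outputs have average $\bar z$. A consensus call has *accuracy* $\Delta$ if $\|\hat z_i-\bar z\|\le\Delta$ for all $i$.

**Decentralized cubic step.** For parameters $\sigma\ge0$ and $L>0$, put
$$
\omega(s;g,H)=\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac\sigma2\|s\|^2+\tfrac L6\|s\|^3.
$$
Both methods of [1] apply the following operation to local points $z_1,\dots,z_m$.

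1. Consensus on the $z_j$, with accuracy $\Delta_x$, gives $\hat z_i$.
2. Consensus on the $\nabla f_j(\hat z_j)$ and on the $\nabla^2f_j(\hat z_j)$, with accuracies $\Delta_g$ and $\Delta_H$, gives $g_i$ and $H_i$.
3. Node $i$ returns $x_i^+=\hat z_i+s_i$, where $s_i$ minimizes $\omega(\cdot\,;g_i,H_i)$.

**Consensus errors.** Since $\|\hat z_i-\hat z_j\|\le2\Delta_x$, the average of the $\nabla f_j(\hat z_j)$ is within $2\bar L_1\Delta_x$ of $\nabla f(\hat z_i)$. The same argument applies to the Hessians. Hence
$$
\begin{aligned}
\|g_i-\nabla f(\hat z_i)\|&\le\Delta_1:=\Delta_g+2\bar L_1\Delta_x,\\
\|H_i-\nabla^2f(\hat z_i)\|&\le\Delta_2:=\Delta_H+2\bar L_2\Delta_x.
\end{aligned} \tag{2}
$$

## III. Decentralized Cubic Newton

**One local step.** The following lemma compares a cubic step with an arbitrary point $u$. Part (a) is the usual descent estimate [1, 5]. Part (b) is its counterpart with the gradient on the left, and it drives the accelerated analysis. Both follow from one bound on the model error.

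**Lemma 1 (Comparison with a test point).** *Let $H$ be symmetric, $\|g-\nabla f(v)\|\le\delta_1$ and $\|H-\nabla^2f(v)\|\le\delta_2$. Let $x^+-v$ minimize $\omega(\cdot\,;g,H)$, and let $u\in\mathbb R^d$.*

*(a) If $\sigma=\gamma\delta_1+\delta_2$ with $\gamma>0$, and $L\ge\bar L_2$, then*
$$
f(x^+)-f(u)\le\tfrac{\delta_1}\gamma+\sigma\|u-v\|^2+\tfrac{L+\bar L_2}6\|u-v\|^3.
$$

*(b) If $\sigma=3\delta_2$ and $L=3\bar L_2$, then*
$$
\langle\nabla f(x^+),x^+-u\rangle\le\delta_1\|x^+-u\|+\tfrac32\delta_2\|u-v\|^2+\tfrac23\bar L_2\|u-v\|^3.
$$

**The method.**

> **Algorithm 1** ([1, Algorithm 1]). Take starting points $x_i^0$, not necessarily equal, and parameters $\gamma>0$, $\delta_1\ge\Delta_1$, $\delta_2\ge\Delta_2$, $L\ge\bar L_2$. For $k=0,\dots,N$, obtain $(x_i^{k+1})$ by a decentralized cubic step from $(x_i^k)$ with $\sigma=\gamma\delta_1+\delta_2$.

**Convergence analysis.** Fix $\varepsilon>0$. As in [1], let
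$$
\mathcal L=\{x:f(x)\le f(\bar x^0)+\varepsilon\},\qquad D=\max_{x\in\mathcal L}\|x-x^*\|<\infty.
$$

**Theorem 1 (Convex case).** *Let $N\ge0$ satisfy $(N+2)^2\ge108(L+\bar L_2)D^3/\varepsilon$, and let*
$$
\gamma=\frac{\sqrt{(N+1)(N+2)}}{6D},\qquad
\delta_1\le\frac{\sqrt2\,\varepsilon}{72D},\qquad
\delta_2\le\frac{\sqrt3}{36}\sqrt{\frac{\varepsilon(L+\bar L_2)}D}.
$$
*Then Algorithm 1 gives $f(\bar x^{N+1})-f^*\le\varepsilon$.*

**Theorem 2 (Strongly convex case).** *Let Assumption 2 hold, and let*
$$
\alpha=\min\left\{\frac12,\sqrt{\frac{3\bar\mu}{16(L+\bar L_2)D}}\right\},\qquad
\gamma=\frac1D,\qquad \delta_1\le\frac{\alpha\varepsilon}{6D},\qquad \frac{\delta_1}D+\delta_2\le\frac{\bar\mu}8.
$$
*Then Algorithm 1 gives $f(\bar x^{N+1})-f^*\le\varepsilon$ whenever $N+1\ge\frac1\alpha\log\frac{2(f(\bar x^0)-f^*)}\varepsilon$.*

**Remark 1.** The statements in [1] display only lower bounds on $\delta_1,\delta_2$, and the values are fixed in the proofs. Some upper bound is necessary, because the steps vanish as $\delta_2\to\infty$. Our hypotheses cover the choices made there.

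- For Theorem 1, [1] sets $\delta_1,\delta_2$ equal to the upper bounds above. Its tolerances limit each summand of $\Delta_1$ and $\Delta_2$ to half of the corresponding bound. Both of its choices of $N$ satisfy our condition.
- For Theorem 2, [1] sets $\delta_1=\Delta_1$ and $\delta_2=\Delta_2$. Its tolerances give $\Delta_1\le\frac{\alpha\varepsilon}{12D}+\frac{\alpha\varepsilon}{12D}$ and $\frac{\Delta_1}D+\Delta_2\le\frac{\bar\mu}{32}+\frac{\bar\mu}{16}+\frac{\bar\mu}{32}$.

## IV. Accelerated Decentralized Cubic Newton

We write the method with the constant parameters of [1, Theorem 3]. We also rescale its estimating functions $\psi_i^k$ to $\Psi_i^k=(1-\alpha)^{k-1}\psi_i^k$, which leaves all iterates unchanged.

> **Algorithm 2** ([1, Algorithm 2]). All cubic steps use $\sigma=3\Delta_2$ and $L=3\bar L_2$. Obtain $(x_i^1)$ by a decentralized cubic step from a common point $x^0$. Set $y_i^1=x^0$, the minimizer of
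> $$\Psi_i^1(x)=f(x_i^1)+\tfrac{\bar\mu}4\|x-x^0\|^2+\tfrac\kappa6\|x-x^0\|^3.$$
> For $k=1,\dots,N$:
>
> 1. Set $v_i^k=(1-\alpha)x_i^k+\alpha y_i^k$.
> 2. Obtain $(x_i^{k+1})$ by a decentralized cubic step from $(v_i^k)$. Denote its consensus points by $\hat v_i^k$.
> 3. Obtain $\tilde g_i^{k+1}$ by consensus on the $\nabla f_j(x_j^{k+1})$, with accuracy $\tilde\Delta_g$.
> 4. Let $y_i^{k+1}$ minimize
> $$\Psi_i^{k+1}(x)=(1-\alpha)\Psi_i^k(x)+\alpha\left[f(x_i^{k+1})+\langle\tilde g_i^{k+1},x-x_i^{k+1}\rangle+\tfrac{\bar\mu}2\|x-x_i^{k+1}\|^2\right].$$

The values of $f$ enter only as additive constants and need not be computed.

**Convergence guarantees and proof sketch.** We make the same boundedness assumption as [1], and write $R=\|x^0-x^*\|>0$.

**Assumption 3.** For all $i$ and $k\ge1$, the points $x_i^k,y_i^k,v_i^k,\hat v_i^k$ lie within distance $\bar R$ of $x^*$.

Suppose that $y_i$ moves a distance $b\le2\bar R$ in one iteration. Strong convexity of $\Psi_i^k$ then gains a multiple of $\bar\mu b^2$. Lemma 1(b), at a test point at distance $\alpha b$ from $\hat v_i^k$, loses a multiple of $\bar L_2\alpha^3b^3\le2\bar L_2\bar R\alpha^3b^2$. The gain covers the loss when $\alpha^3$ is a small multiple of $\bar\mu/(\bar L_2\bar R)$, which explains the cube root. The remaining terms are consensus errors, controlled by (2) and the next lemma.

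**Lemma 2 (Disagreement).** *Under Assumption 2, the outputs of a decentralized cubic step satisfy*
$$
\|x_i^+-x_j^+\|\le2\Delta_x+\tfrac2{\bar\mu}\left(\Delta_g+\Delta_H\max_l\|s_l\|\right).
$$

**Theorem 3 (Accelerated method).** *Let Assumptions 2 and 3 hold, let $\varepsilon>0$, and take*
$$
\alpha=\min\left\{\frac45,\left(\frac{3\bar\mu}{160\bar L_2\bar R}\right)^{1/3}\right\},\qquad 0\le\kappa\le\frac{3\bar\mu}{2\bar R}.
$$
*Suppose that the consensus accuracies satisfy*
$$
\begin{aligned}
\Delta_H&\le\min\left\{\frac{\bar\mu}{60\sqrt5\,\alpha^2},\frac{\alpha\bar\mu\varepsilon}{320\bar L_1\bar R^2}\right\},&
\Delta_g&\le\frac{\alpha\bar\mu\varepsilon}{160\bar L_1\bar R},\\
\Delta_x&\le\min\left\{\frac{\bar\mu}{120\sqrt5\,\alpha^2\bar L_2},\frac{\alpha\varepsilon}{320\bar L_1\bar R}\right\},&
\tilde\Delta_g&\le\frac\varepsilon{8\bar R}.
\end{aligned} \tag{3}
$$
*Then, for every $N\ge0$, Algorithm 2 gives*
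$$
f(\bar x^{N+1})-f^*\le(1-\alpha)^N\,C\,(f(x^0)-f^*)+\frac\varepsilon3, \tag{4}
$$
*where*
$$
C=\frac{4\Delta_1}{\bar\mu R}+\frac{4\Delta_1\bar R}{\bar\mu R^2}+\frac{4\Delta_2}{\bar\mu}+\frac12+\frac{8\bar L_2+3\bar\mu/\bar R}{6\bar\mu}R.
$$
*In particular, $f(\bar x^{N+1})-f^*\le\varepsilon$ whenever*
$$
N\ge\frac{\log\left(2C(f(x^0)-f^*)/\varepsilon\right)}{\log\left(1/(1-\alpha)\right)}.
$$

Theorem 3 of [1] has the same $\alpha$, $C$ and $N$, and takes $\kappa=3\bar\mu/(2\bar R)$. Its tolerances imply (3), since they have $\min_i\mu_i$ in place of $\bar\mu$ in the two numerators $\alpha\bar\mu\varepsilon$. It is therefore a special case of the statement above.

**Communication complexity.** As in [1], suppose that any $\tau$ consecutive rounds multiply the spread $(\sum_i\|z_i-\bar z\|^2)^{1/2}$ by at most $1-\lambda$, where $\lambda\in(0,1)$. For matrices, the spread is measured in the Frobenius norm. Put
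$$
\zeta_g^2=\frac1m\sum_i\|\nabla f_i(x^*)\|^2,\qquad \zeta_H^2=\frac1m\sum_i\|\nabla^2f_i(x^*)-\nabla^2f(x^*)\|_F^2.
$$

**Lemma 3.** *Let the nodes start from a common point. Set $B=D$ in Theorems 1 and 2, and $B=\bar R$ in Theorem 3. A consensus call reaches its prescribed accuracy $\Delta>0$ within $\tau\lceil\lambda^{-1}\log\max\{1,\sqrt m\,S/\Delta\}\rceil$ rounds, where for points, gradients and Hessians, respectively,*
$$
S=B,\qquad S=\zeta_g+B\max_iL_{1,i},\qquad S=\zeta_H+\sqrt d\,B\max_iL_{2,i}.
$$

All tolerances can be taken polynomial in $\varepsilon$, so an iteration of either method costs $O(\frac\tau\lambda\log\frac1\varepsilon)$ rounds. For Algorithm 2 we recover the total of [1], with problem constants suppressed inside the logarithms:
$$
O\left(\max\left\{1,\left(\frac{\bar L_2\bar R}{\bar\mu}\right)^{1/3}\right\}\frac\tau\lambda\log^2\frac1\varepsilon\right).
$$

## V. Conclusion and Discussion

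The guarantees of [1] rest on one estimate for the difference between the cubic model and the objective. Minimality of the step turns it into the descent inequality for the basic method. Convexity of the difference turns it into the inequality needed for acceleration, with no lower bound on the step length or on the progress in terms of the gradient norm.

Like [1], we assume that the accelerated iterates are bounded. Removing that assumption is not addressed here.

## Appendix: Proofs

### A. The one-step lemma

**Proof of Lemma 1.** Define the model error
$$
E(x)=f(v)+\omega(x-v;g,H)-f(x),
$$
so that $x^+$ minimizes $f+E$. By (1), for every $s$,
$$
\left|E(v+s)-\langle g-\nabla f(v),s\rangle-\tfrac\sigma2\|s\|^2-\tfrac L6\|s\|^3\right|\le\tfrac{\delta_2}2\|s\|^2+\tfrac{\bar L_2}6\|s\|^3.
$$
Write $t=\|u-v\|$, $r=\|x^+-v\|$ and $q=\|u-x^+\|$. Bounding $E(u)$ above and $E(x^+)$ below, and using $L\ge\bar L_2$, we get
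$$
E(u)-E(x^+)\le\delta_1q+\tfrac{\sigma+\delta_2}2t^2-\tfrac{\sigma-\delta_2}2r^2+\tfrac{L+\bar L_2}6t^3. \tag{5}
$$

(a) Minimality gives $f(x^+)-f(u)\le E(u)-E(x^+)$. Insert $q\le t+r\le\frac1\gamma+\frac\gamma2(t^2+r^2)$ into (5). The $r^2$ terms cancel, and the coefficient of $t^2$ becomes $\sigma$.

(b) The Hessian of $\|s\|^3$ is at least $3\|s\|I$, so
$$
\nabla^2E(x)\succeq(\sigma-\delta_2)I+\left(\tfrac L2-\bar L_2\right)\|x-v\|I\succeq2\delta_2I.
$$
Since $\nabla f(x^+)=-\nabla E(x^+)$, the tangent inequality for $E$ and (5) give
$$
\begin{aligned}
\langle\nabla f(x^+),x^+-u\rangle&\le E(u)-E(x^+)-\delta_2q^2\\
&\le\delta_1q+\delta_2(2t^2-r^2-q^2)+\tfrac23\bar L_2t^3.
\end{aligned}
$$
Finally, $r^2+q^2\ge t^2/2$ because $r+q\ge t$. ∎

### B. The basic method

We follow the largest local residual. Put
$$
F_0=f(\bar x^0)-f^*+\delta_1D,\qquad F_k=\max_if(x_i^k)-f^*\quad(k\ge1).
$$
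We claim that, under the hypotheses of either theorem,
$$
f(\bar x^k)-f^*\le F_k,\qquad f(\hat x_i^k)-f^*\le F_k. \tag{6}
$$
For $k\ge1$ this holds because $\bar x^k$ and $\hat x_i^k$ are convex combinations of the $x_j^k$.

The case $k=0$ needs an argument only if the starting points differ. A point of $\mathcal L$ farthest from $x^*$ lies on the boundary of $\mathcal L$ and so has value $f(\bar x^0)+\varepsilon$. Hence $\varepsilon\le\bar L_1D^2/2$. Together with $2\bar L_1\Delta_x\le\delta_1\le\varepsilon/D$, this gives $\Delta_x\le D$. Therefore
$$
f(\hat x_i^0)-f(\bar x^0)\le\|\nabla f(\hat x_i^0)\|\Delta_x\le2\bar L_1D\Delta_x\le\delta_1D,
$$
which completes the proof of (6).

By (2), Lemma 1(a) applies with $v=\hat x_i^k$. Take $u=(1-\theta)v+\theta x^*$ with $\theta\in[0,1]$, as in [2], and write $a=\|v-x^*\|$. Then
$$
f(x_i^{k+1})-f^*\le(1-\theta)F_k+\frac{\delta_1}\gamma+\theta a^2\left[\sigma\theta+\frac{L+\bar L_2}6\theta^2a-\frac{\bar\mu}2(1-\theta)\right], \tag{7}
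$$
where $\bar\mu=0$ in the convex case.

**Proof of Theorem 1.** Let $n=N+2$ and $K=(L+\bar L_2)D^3$. The hypotheses give $\delta_1D\le\varepsilon/48$ and
$$
K\le\frac{n^2\varepsilon}{108},\qquad
\sigma D^2\le\frac{n\varepsilon}{288}+\frac{n\varepsilon}{216}\le\frac{n\varepsilon}{108},\qquad
(N+1)\frac{\delta_1}\gamma\le6\delta_1D\le\frac\varepsilon8.
$$
With $\theta=0$, (7) yields $F_k\le F_0+\varepsilon/8\le f(\bar x^0)-f^*+\varepsilon$ for $k\le N+1$. By (6), $\hat x_i^k\in\mathcal L$, so $a\le D$ throughout.

Now take $\theta=3/(k+3)$ and $w_k=k(k+1)(k+2)$. For $k\le N$ we have $(1-\theta)w_{k+1}=w_k$, $\theta^2w_{k+1}\le9n$ and $\theta^3w_{k+1}\le27$. Thus (7) gives
$$
w_{k+1}F_{k+1}\le w_kF_k+w_{N+1}\frac{\delta_1}\gamma+9n\sigma D^2+\frac92K.
$$
Sum over $k=0,\dots,N$ and divide by $w_{N+1}\ge(N+1)n^2$:
$$
F_{N+1}\le(N+1)\frac{\delta_1}\gamma+\frac{9\sigma D^2}n+\frac{9K}{2n^2}\le\frac\varepsilon8+\frac\varepsilon{12}+\frac\varepsilon{24}<\varepsilon.
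$$
The claim follows from (6). ∎

**Proof of Theorem 2.** We show by induction that
$$
F_k\le(1-\alpha)^k(f(\bar x^0)-f^*)+\varepsilon/6.
$$
This holds for $k=0$. If it holds for $k$, then $\hat x_i^k\in\mathcal L$ by (6), so $a\le D$. For $\theta=\alpha$, the bracket in (7) is then at most $\frac{\bar\mu}{16}+\frac{\bar\mu}{32}-\frac{\bar\mu}4<0$. Hence $F_{k+1}\le(1-\alpha)F_k+\alpha\varepsilon/6$, which completes the induction. The choice of $N$ gives $F_{N+1}\le\varepsilon/2+\varepsilon/6$, and (6) finishes the proof. ∎

### C. The accelerated method

**Proof of Lemma 2.** Let $\bar g$ and $\bar H$ be the exact averages of the $\nabla f_j(\hat z_j)$ and the $\nabla^2f_j(\hat z_j)$. Since $\bar H\succeq\bar\mu I$, the function $\omega(\cdot\,;\bar g,\bar H)$ is $\bar\mu$-strongly convex. Let $s$ be its minimizer. Using $\nabla\omega(s_i;g_i,H_i)=0$, we get
$$
\bar\mu\|s_i-s\|\le\|\nabla\omega(s_i;\bar g,\bar H)\|=\|\bar g-g_i+(\bar H-H_i)s_i\|\le\Delta_g+\Delta_H\|s_i\|.
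$$
So every $x_i^+=\hat z_i+s_i$ lies within half the claimed distance of the single point $\bar z+s$. ∎

**Proof of Theorem 3.** From (3), the inequality $\bar\mu\le\bar L_1$ and the choice of $\alpha$,
$$
\Delta_1\le\frac{\alpha\varepsilon}{80\bar R},\qquad \frac32\Delta_2\alpha^2\le\frac{\bar\mu}{40},\qquad \frac43\bar L_2\bar R\alpha^3\le\frac{\bar\mu}{40}. \tag{8}
$$
By (2), Lemma 1(b) applies to every step, with $\delta_1=\Delta_1$ and $\delta_2=\Delta_2$. Define the potential
$$
\Phi_i^k=f(x_i^k)-f^*+\Psi_i^k(x^*)-\Psi_i^k(y_i^k).
$$
Since $y_i^k$ minimizes $\Psi_i^k$ and $f$ is convex, $f(\bar x^k)-f^*\le\bar\Phi^k$.

*Step 1: one node.* Fix $i$ and $k\ge1$. Drop both indices, mark iteration $k+1$ by a plus sign, and put
$$
p=\nabla f(x^+),\qquad b=\|y^+-y\|\le2\bar R,\qquad u=\hat v+\alpha(y^+-y).
$$
By its recursion, $\Psi$ is $\bar\mu/2$-strongly convex. As $1-\alpha\ge1/5$, this gives $(1-\alpha)(\Psi(y^+)-\Psi(y))\ge\bar\mu b^2/20$. Using the definition of $\Psi^+$ and discarding the term $-\frac{\alpha\bar\mu}2\|y^+-x^+\|^2$, we obtain
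$$
\begin{aligned}
\Psi^+(x^*)-\Psi^+(y^+)\le{}&(1-\alpha)(\Psi(x^*)-\Psi(y))-\tfrac{\bar\mu}{20}b^2\\
&+\alpha\langle\tilde g^+,x^*-y^+\rangle+\tfrac{\alpha\bar\mu}2\|x^*-x^+\|^2.
\end{aligned}
$$
The tangent inequalities for $f$ at $x^+$, evaluated at $x$ and at $x^*$, give
$$
\begin{aligned}
f(x^+)-f^*\le{}&(1-\alpha)(f(x)-f^*)\\
&+\langle p,x^+-(1-\alpha)x-\alpha x^*\rangle-\tfrac{\alpha\bar\mu}2\|x^*-x^+\|^2.
\end{aligned}
$$
Add the two inequalities and use $(1-\alpha)x+\alpha y^+=u-(\hat v-v)$:
$$
\Phi^+\le(1-\alpha)\Phi-\tfrac{\bar\mu}{20}b^2+\langle p,x^+-u\rangle+\alpha\langle\tilde g^+-p,x^*-y^+\rangle+\langle p,\hat v-v\rangle.
$$
Here $\|u-\hat v\|=\alpha b$ and $\|x^+-u\|\le4\bar R$. Lemma 1(b), centered at $\hat v$, and (8) therefore give
$$
\langle p,x^+-u\rangle\le4\bar R\Delta_1+\left(\tfrac32\Delta_2\alpha^2+\tfrac43\bar L_2\bar R\alpha^3\right)b^2\le\tfrac{\alpha\varepsilon}{20}+\tfrac{\bar\mu}{20}b^2.
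$$
The $b^2$ terms cancel. Restoring the node index, we have
$$
\Phi_i^+\le(1-\alpha)\Phi_i+\tfrac{\alpha\varepsilon}{20}+\alpha\bar R\|\tilde g_i^+-p_i\|+\langle p_i,\hat v_i-v_i\rangle. \tag{9}
$$

*Step 2: averaging over the nodes.* Let $G=\frac1m\sum_j\nabla f_j(x_j^+)$. Lemma 2, with $\|s_l\|\le2\bar R$, and (3) give
$$
\|p_i-G\|\le\bar L_1\max_j\|x_i^+-x_j^+\|\le\frac{2\alpha\varepsilon}{\bar R}\left(\frac1{320}+\frac1{160}+\frac1{160}\right)=\frac{\alpha\varepsilon}{32\bar R}.
$$
Also $\|\tilde g_i^+-G\|\le\varepsilon/(8\bar R)$. The vectors $\hat v_i-v_i$ have norm at most $2\bar R$ and sum to zero. So, when we average (9), we may replace $p_i$ by $p_i-G$ in its last term. This yields
$$
\bar\Phi^{k+1}\le(1-\alpha)\bar\Phi^k+\alpha\varepsilon\left(\tfrac1{20}+\tfrac18+\tfrac1{32}+\tfrac1{16}\right)\le(1-\alpha)\bar\Phi^k+\tfrac{\alpha\varepsilon}3.
$$
Hence $\bar\Phi^{N+1}\le(1-\alpha)^N\bar\Phi^1+\varepsilon/3$.

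*Step 3: the initial potential.* The first step is centered at $x^0$ on every node. By convexity, $f(x_i^1)-f^*\le\langle\nabla f(x_i^1),x_i^1-x^*\rangle$. Lemma 1(b) with $u=x^*$ then gives
$$
\Phi_i^1\le\Delta_1\bar R+\left(\tfrac32\Delta_2+\tfrac{\bar\mu}4\right)R^2+\left(\tfrac23\bar L_2+\tfrac{\bar\mu}{4\bar R}\right)R^3\le C\,\frac{\bar\mu R^2}2\le C(f(x^0)-f^*).
$$
The middle inequality holds term by term, and the last one is strong convexity. This proves (4). For the stated $N$, the first term of (4) is at most $\varepsilon/2$. ∎

### D. Communication complexity

**Proof of Lemma 3.** Every point that is averaged, or at which derivatives are evaluated, lies within $B$ of $x^*$. For Algorithm 2 this is Assumption 3, which also covers $x^0=y_i^1$. For Algorithm 1 we argue by induction on $k$. If the earlier iterations met their tolerances, Part B shows that all $x_i^k$ lie in $\mathcal L$, and then so do their convex combinations $\hat x_i^k$.

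The spread $(\sum_i\|z_i-\bar z\|^2)^{1/2}$ does not decrease if $\bar z$ is replaced by another center. Choose the centers $x^*$, $0$ and $\nabla^2f(x^*)$ for points, gradients and Hessians, respectively. Assumption 1, the triangle inequality and $\|A\|_F\le\sqrt d\,\|A\|$ then bound the initial spread by $\sqrt m\,S$. After $\tau j$ rounds, every node is within $e^{-\lambda j}\sqrt m\,S$ of the average. ∎
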